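# Sharp limits on the gain from a partially known cure status in conditional survival estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the estimation of a conditional survival function can gain when some censored subjects are known to be cured. The setting is the mixture cure model of Safari et al. (2021), with one continuous covariate and conditionally independent censoring. We also assume sufficient follow-up and uniform smoothness bounds. The criterion is the local asymptotic minimax squared error at a point, over all estimators. Let $L$ and $M$ be known bounds on the second derivatives, in the covariate, of the cumulative hazard and of the log probability that a cure is identified. If cures can be identified from time zero, the cure status lowers the minimax constant if and only if $M<L$. At $M=0$ we obtain the exact constant, which is the same as if the identification mechanism were known. The fraction of the sample that can be saved is at most a product of three explicit probabilities. The variance constant of Beran's estimator, integrated against the event time distribution, can be divided by at most three. Both bounds are sharp. Finally, under the model stated in the arXiv version of Safari et al., their estimator is shown to be inconsistent at times before which cures can be identified.

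## 1 Introduction

In many survival studies, part of the population will never experience the event of interest. These subjects are called cured, and censoring usually makes them indistinguishable from the others. Sometimes, however, a diagnostic procedure identifies some censored subjects as cured. One would like to know how much precision this information can buy.

Laska and Meisner (1992) and Betensky and Schoenfeld (2001) studied observed cures without covariates. Wu et al. (2014), Bernhardt (2016) and Karakatsoulis (2024) considered parametric and semiparametric regression models. The closest work is that of Safari et al. (2021), who modified the estimator of Beran (1981) by keeping identified cures in the risk set. They reported a smaller asymptotic variance, and left open whether the mean squared error improves. They later treated the cure probability and the latency (Safari et al., 2022, 2023). We know of no sharp bound on the gain in this model that applies to all estimators.

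Two related ideas come from other settings. Auxiliary prognostic variables can recover information lost to censoring (Robins and Rotnitzky, 1992; Murray and Tsiatis, 1996; Mukhin et al., 2026). In positive-unlabelled learning, the labelling probability must be restricted before the class probability can be recovered (Elkan and Noto, 2008; Weng and Engelhard, 2026).

Here the survival function is identifiable without the labels, and the question is one of constants. We show that the labels help exactly when the identification mechanism is sufficiently less curved in the covariate than the cumulative hazard. We then find the largest possible gain. With $Y$ the survival time and $C$ the censoring time, the asymptotic fraction of the sample that can be saved in estimating survival at time $t$ is at most

$$
P(C\le t)\;P(Y\le t\mid Y<\infty)\;P(Y=\infty\mid Y>t),
$$

where all probabilities are conditional on the covariate. These are local minimax statements, under independent censoring, sufficient follow-up and known smoothness bounds.

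Section 2 introduces the model and the estimators and states the results. Section 3 evaluates the bound in the simulation scenarios of Safari et al. (2021). Section 4 discusses limitations. The assumptions and proofs are in the Appendix.

## 2 Mixture cure model with identified cures

### 2.1 Model notation

Let $Y$ and $C$ be conditionally independent given a covariate $X$ with density $m(y)$, and put $Y=\infty$ for cured subjects. We observe $n$ independent copies of $(X,T,\delta,D)$, where $T=\min(Y,C)$, $\delta=\mathbf 1(Y\le C)$, and $D$ indicates that the subject is known to be cured. Thus $D$ is the variable $\xi\nu$ of Safari et al. (2021), and $D=1$ implies $Y=\infty$.

Given $X=y$, write $S=1-F$, $\lambda$ and $\Lambda$ for the survival, hazard and cumulative hazard functions of $Y$. Write $\bar G=1-G$ and $g$ for the survival function and density of $C$, and put $\bar H=S\bar G$. The cure probability is $q=1-p$ and the latency is $S_0=(S-q)/p$. All finite survival times are at most $\tau$, and $\bar G(\tau\mid y)>0$.

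The identification mechanism is

$$
\pi(s\mid y)=P(D=1\mid Y=\infty,\ C=s,\ X=y).
$$

It vanishes before a known time $t_0\in[0,\tau)$, and we put $\eta=\log\pi$ on $[t_0,\tau]$. The subdistributions of events, censored times and identified cures satisfy $dH^1=\bar H\,d\Lambda$, $dH^0=S\,dG$ and $dH^{11}=q\pi\,dG$. Therefore

$$
r(s\mid y):=P(D=1\mid T=s,\delta=0,X=y)=\pi(s\mid y)\,e^{\Lambda(s\mid y)-\Lambda(\tau\mid y)}. \tag{1}
$$

The target is $S(t\mid x)$ for fixed $x$ and $t\in(0,\tau]$. The choice $t=\tau$ gives the cure probability. For $L>0$ and $M\ge0$ we impose

$$
\sup_{0\le s\le\tau}|\partial_y^2\Lambda(s\mid y)|\le L,\qquad \sup_{t_0\le s\le\tau}|\partial_y^2\eta(s\mid y)|\le M \tag{2}
$$

on an interval $I$ around $x$.

Let $\mathcal P(M,\varepsilon)$ be the class of laws satisfying (2) and Assumptions 1–3 of the Appendix. Assumption 3 places the law at $y=x$ within distance $\varepsilon$ of a reference law. From now on, symbols without a covariate argument refer to that reference law.

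### 2.2 Proposed estimators

The idea is to estimate an average of $\eta$ and use it as a control variate.

Let $\alpha$ be a bounded measurable function vanishing outside $[t_0,\tau]$, and put $a(s)=\int_0^s\alpha$. Divide $[t_0,\tau]$ into equal intervals $A_1,\dots,A_k$, and put $\alpha_j=\int_{A_j}\alpha$. For a law $Q$ of $(T,\delta,D)$, with $\bar H_Q(s)=Q(T\ge s)$, define

$$
\Lambda_Q(s)=\int_0^s\frac{dH_Q^1}{\bar H_Q},\qquad \bar G_Q(s)=\exp\Big(-\int_0^s\frac{dH_Q^0}{\bar H_Q}\Big),
$$

$$
\eta_j(Q)=\log\frac{H_Q^{11}(A_j)}{G_Q(A_j)}+\Lambda_Q(\tau),\qquad \Psi(Q)=\Big(\Lambda_Q(t),\ \sum_{j=1}^k\alpha_j\eta_j(Q)\Big).
$$

Set $h=n^{-1/5}$ and fix $\Delta>0$. Let $\widehat\Psi_l$ be the plug-in estimate of $\Psi$ from the observations with $(X_i-x)/h\in[(l-\frac12)\Delta,(l+\frac12)\Delta)$, or zero if there are none. The estimates of $\bar H$, $H^{11}(A_j)$ and $G(A_j)$ are truncated below at a constant $\vartheta>0$, less than half their infima over the class. Let $(\widehat W,\widehat Z)$ interpolate linearly the values $h^{-2}\widehat\Psi_l$ at the points $l\Delta$.

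A *rule* is a map of the form

$$
\theta(W,Z)=\langle K,W\rangle+\Pi\big(\langle\phi_1,W\rangle,\langle\phi_1,Z\rangle,\dots,\langle\phi_J,W\rangle,\langle\phi_J,Z\rangle\big).
$$

Here $\Pi$ is a polynomial, and $K,\phi_1,\dots,\phi_J$ are bounded, piecewise continuous and compactly supported, with

$$
\int K=1,\qquad \int uK(u)\,du=\int\phi_i=\int u\phi_i(u)\,du=0.
$$

The bracket $\langle\phi,W\rangle$ means $\int\phi W$ for a function and $\int\phi\,dW$ for a white noise observation. The proposed estimators are

$$
\widehat\Lambda=h^2\theta(\widehat W,\widehat Z),\qquad \widehat S=\exp\{-\max(\widehat\Lambda,0)\}. \tag{3}
$$

To choose $\alpha$, define

$$
\gamma(s)=\int_0^s\frac{d\Lambda}{\bar H},\qquad v(s)=\frac{1-r(s)}{q\pi(s)g(s)}.
$$

Apart from kernel and design factors, $S(t)^2\gamma(t)$ is the asymptotic variance of Beran's estimator. For $w(s)=\int_0^s\dot w\,d\gamma$ with $\dot w\in L^2(\gamma)$, put

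$$
\mathcal I(w)=\int_0^\tau\dot w^2\,d\gamma+\int_{t_0}^\tau\frac{\{w(\tau)-w(s)\}^2}{v(s)}\,ds,\qquad \rho(t)=\sup_{w\ne0}\frac{w(t)^2}{\mathcal I(w)}. \tag{4}
$$

The proofs show that $\mathcal I(w)$ is the Fisher information for moving $\Lambda$ in the direction $w$ with $\pi$ fixed. By the Cauchy–Schwarz inequality, $\rho(t)\le\gamma(t)$.

**Proposition 1.** *For a reference law as in Assumption 3, the supremum in (4) is attained by a Lipschitz function $w_*$ with $0\le w_*\le w_*(t)=1$. Moreover,*

$$
\rho(t)=\min_\alpha\mathcal V(\alpha),\qquad \mathcal V(\alpha)=\int_0^\tau\{\mathbf 1(s\le t)-a(s)\}^2\,d\gamma(s)+\int_{t_0}^\tau\alpha^2v. \tag{5}
$$

### 2.3 Asymptotic results

Define

$$
\overline R(M)=\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ n^{4/5}\inf_{\widetilde S}\ \sup_{P\in\mathcal P(M,\varepsilon)}\mathrm E_P\{\widetilde S-S(t\mid x)\}^2,
$$

and define $\underline R(M)$ in the same way with $\liminf$. The infimum is over all estimators, which may depend on the class.

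Let $\mathcal F_L=\{f\in C^2(\mathbb R):|f''|\le L\}$. Let $\mathfrak c$ be the minimax squared error for estimating $f(0)$, over $f\in\mathcal F_1$, from $dW=f\,du+dB$ on $\mathbb R$, where $B$ is a Brownian motion. This is a finite, positive, universal constant. Put

$$
R_B=\mathfrak c\,L^{2/5}S(t)^2\Big\{\frac{\gamma(t)}m\Big\}^{4/5},\qquad \kappa=1-\frac{\gamma(t_0\wedge t)}{\gamma(t)}.
$$

**Theorem 1.** *Suppose that (2) and Assumptions 1–3 hold.*

*(i) If estimators may use only the $(X_i,T_i,\delta_i)$, both minimax limits equal $R_B$ for every $M$.*

*(ii) If $M\ge\kappa L$, then $\underline R(M)=\overline R(M)=R_B$.*

*(iii) If $M<\kappa L$, then $\overline R(M)<R_B$.*

When $t_0=0$, the threshold is $M=L$, whatever the censoring distribution and the proportion of identified cures. When $t_0\ge t$, there is never a gain.

The reason is visible in (1). A change in $\Lambda$ leaves no trace in the labels if $\eta$ can compensate for it. For the least favourable changes, this requires curvature $\kappa L$.

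**Theorem 2.** *Suppose that (2) and Assumptions 1–3 hold, and let $R_*=\{\rho(t)/\gamma(t)\}^{4/5}R_B$.*

*(i) $\underline R(M)\ge R_*$ for every $M$. This remains true if the design density, the censoring distribution and the identification mechanism are known to equal the reference ones throughout $I$.*

*(ii) $\underline R(0)=\overline R(0)=\lim_{M\downarrow0}\overline R(M)=R_*$.*

The upper bounds in both theorems are achieved, to any prescribed accuracy, by estimators of the form (3). In particular, an unknown mechanism that depends on time but not on the covariate is asymptotically as useful as a known one.

### 2.4 Effect of using the cure status

The risk is of order $n^{-4/5}$. Hence Theorems 1 and 2 identify $1-\rho(t)/\gamma(t)$ as the largest asymptotic fraction of the sample that the cure status can save. For a constant identification probability it has a closed form.

**Proposition 2.** *Consider a reference law with $t_0=0$ and constant $\pi$. For $0<\pi<1$, put $\Phi(s)=\int_0^s(S-\pi q)^{-2}(G/\bar G)\,dF$. Then*

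$$
S(t)^2\rho(t)=F(t)S(t)+\{S(t)-\pi q\}^2\Big[\Phi(t)-\frac{\Phi(t)^2}{\Phi(\tau)+\{q\pi(1-\pi)\}^{-1}}\Big]. \tag{6}
$$

*For $\pi=1$,*

$$
S(t)^2\rho(t)=F(t)S(t)+\int_0^t\Big\{\frac{S_0(t)}{S_0(s)}\Big\}^2\frac{G(s)}{\bar G(s)}\,dF(s). \tag{7}
$$

Formula (7) is the familiar variance of a Kaplan–Meier estimator stratified by a fully observed variable, here the cure status (see Murray and Tsiatis, 1996). The next theorem covers time-varying mechanisms as well.

**Theorem 3.** *The following hold for every reference law as in Assumption 3.*

*(i) For $0<t\le\tau$,*

$$
1-\frac{\rho(t)}{\gamma(t)}\le G(t)\,\{1-S_0(t)\}\,\frac q{S(t)}. \tag{8}
$$

*For given $S$, $t$ and $G(t)\in(0,1)$, the right side is the supremum of the left side.*

*(ii) For given $S$ and any given mechanism with $t_0=0$, the infimum of $\rho(t)/\gamma(t)$ over censoring distributions is $S_0(t)/S(t)$.*

*(iii) The integrated variance constants satisfy*

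$$
\int_0^\tau S^2\gamma\,dF\le3\int_0^\tau S^2\rho\,dF,
$$

*and $3$ cannot be replaced by a smaller universal constant.*

By (ii), under sufficiently heavy early censoring, identifying a small proportion of the cures is almost as useful as identifying all of them.

Safari et al. (2021) obtain the variance constant $S(t)^2\int_0^t(\bar H+H^{11})^{-2}dH^1$ for their estimator $\widehat S_h^c$, with no restriction on $M/L$. The next proposition explains why this does not contradict Theorem 1(ii).

**Proposition 3.** *Fix a law satisfying (2) and Assumptions 1–2. Compute $\widehat S_h^c$ with a bounded, compactly supported kernel density and any bandwidth with $h\to0$ and $nh\to\infty$. Then*

$$
\widehat S_h^c(t\mid x)\to\exp\Big\{-\int_0^t\frac{\bar H(s\mid x)}{\bar H(s\mid x)+H^{11}(s\mid x)}\,d\Lambda(s\mid x)\Big\}
$$

*in probability. The limit is strictly larger than $S(t\mid x)$ if $t_0<t$.*

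The discrepancy arises in equations (A2)–(A3) of the arXiv version. They treat the event $\{C<s,D=1\}$ as independent of $Y$, although it implies $Y=\infty$.

Our statement concerns the model of that version. The estimator is consistent in a different model, where $C$ has an atom at infinity and the identified cures are the subjects with $Y=C=\infty$. There it is Beran's estimator applied to $\min(Y,C)$. As we recall, the authors' later work uses that formulation.

## 3 Numerical illustration

Table 1 evaluates (8) for the conditional laws in the two simulation scenarios of Safari et al. (2021). Censoring is exponential with mean $10/3$. The latency is exponential with rate $e^{(x+20)/40}$, truncated at $4.605$. The cure probability is $(1+e^{0.476+0.358x})^{-1}$ in Scenario 1 and $0.5-x^3/16000$ in Scenario 2.

**Table 1.** Upper bound (8) on the percentage of the sample that can be saved.

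| Scenario | Time $t$ | $x=-10$ | $x=0$ | $x=10$ |
|---|---|---|---|---|
| 1 | Median of the latency | 7.3 | 3.3 | 0.2 |
| 1 | 90th percentile | 37.0 | 26.5 | 3.7 |
| 2 | Median of the latency | 5.4 | 3.9 | 2.8 |
| 2 | 90th percentile | 34.5 | 28.0 | 22.2 |

These bounds hold even if every cure is identified. They leave little room for improvement at the median and more in the right tail.

## 4 Discussion

Under our assumptions, the value of a partially known cure status depends on what is known about the identification mechanism. Theorem 1 gives the exact smoothness needed for any first-order gain. Theorems 2 and 3 give the size of the largest gain.

For $0<M<\kappa L$ we prove a strict improvement but do not compute its exact size. The estimators (3) establish attainability and are not data-driven: they are tuned to the reference law and the smoothness bounds. We do not treat insufficient follow-up, or designs in which identification itself ends follow-up and makes censoring dependent.

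## Appendix

The class $\mathcal P(M,\varepsilon)$, for $0<\varepsilon\le1$, is defined by (2) and the following conditions.

**Assumption 1.** The interval $I$ is compact and has $x$ in its interior. Given $X=y\in I$, the variables $Y$ and $C$ are independent, $Y$ has hazard $\lambda(s\mid y)$ on $[0,\tau]$ and no mass on $(\tau,\infty)$, and $C$ has density $g(s\mid y)$. Also, $\pi(s\mid y)=0$ for $s<t_0$.

**Assumption 2.** For a constant $L_0$, the following hold for $y\in I$ and $s\in[0,\tau]$.

- The functions $m(y)$, $\lambda(s\mid y)$ and $g(s\mid y)$ lie in $[1/L_0,L_0]$. They are $C^2$ in $y$, with both derivatives bounded by $L_0$. Also, $\bar G(\tau\mid y)\ge1/L_0$.
- For $s\ge t_0$, the function $\eta(s\mid y)$ lies in $[-L_0,0]$ and is $C^2$ in $y$, with $|\partial_y\eta|\le L_0$. Both $\eta$ and $\partial_y\eta$ are $L_0$-Lipschitz in $s$.

**Assumption 3.** The reference law is given by a number $m\in(0,1/|I|)$, positive continuous functions $\lambda,g$ on $[0,\tau]$ with $G(\tau)<1$, and a Lipschitz function $\eta\le0$ on $[t_0,\tau]$. The quantities $m(x)$, $\lambda(\cdot\mid x)$, $g(\cdot\mid x)$ and $\eta(\cdot\mid x)$ are uniformly within $\varepsilon$ of these. The constant $L_0$ is fixed and sufficiently large in terms of the reference law, $t$ and $L$.

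**Proof of Proposition 1.** Since $1-r\ge1-q/S$, the function $v(s)$ is at least a positive multiple of $\tau-s$. Also,

$$
\{w(\tau)-w(s)\}^2\le\{\gamma(\tau)-\gamma(s)\}\int\dot w^2\,d\gamma.
$$

Hence $\mathcal I^{1/2}$ is a Hilbert norm equivalent to $\|\dot w\|_{L^2(\gamma)}$. Let $w_0$ represent the functional $w\mapsto w(t)$ in this norm, so that $\rho(t)=w_0(t)=\mathcal I(w_0)$.

Put $\alpha_*(s)=\{w_0(\tau)-w_0(s)\}/v(s)$ on $[t_0,\tau)$. It is $O\{(\tau-s)^{-1/2}\}$, so its primitive $a_*$ is bounded. By Fubini's theorem, the representation reads $w(t)=\int(\dot w_0+a_*)\,dw$ for all $w$. Thus $\dot w_0=\mathbf 1_{[0,t]}-a_*$. It follows that $w_0$ is Lipschitz, $\alpha_*$ is bounded and $\mathcal V(\alpha_*)=\mathcal I(w_0)=\rho(t)$.

For any $\alpha$,

$$
w(t)=\int_0^\tau(\mathbf 1_{[0,t]}-a)\,dw+\int_{t_0}^\tau\alpha(s)\{w(\tau)-w(s)\}\,ds.
$$

Therefore $w(t)^2\le\mathcal V(\alpha)\mathcal I(w)$, which proves (5).

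Finally, $w_*=w_0/w_0(t)$ is the unique minimizer of $\mathcal I$ subject to $w(t)=1$. Clipping $w_*$ to $[0,1]$ preserves the constraint and increases neither term of $\mathcal I$. Hence $0\le w_*\le1$. ∎

Theorems 1 and 2 rest on three lemmas. The first uses the renormalization of Donoho and Low (1992) and Gaussian sample splitting (see Nemirovski, 2000). Write $\mathcal F_L^c$ for the compactly supported members of $\mathcal F_L$.

**Lemma 1.** *Consider estimating $f(0)$ from $dW=f\,du+\sigma\,dB$, with $L,\sigma>0$. Both of the following equal $\mathfrak cL^{2/5}\sigma^{8/5}$:*

*(a) the supremum of the Bayes risks of finitely supported priors on $\mathcal F_L^c$;*

*(b) the infimum, over rules $\theta(W)$, of the maximum risk on $\mathcal F_L$.*

*Proof.* The substitution $f(u)=Lb^2\tilde f(u/b)$, with $b=(\sigma/L)^{2/5}$, reduces the problem to $L=\sigma=1$ and multiplies risks by $L^{2/5}\sigma^{8/5}$. Let $c_0$ be the supremum in (a). A two-point prior and a kernel estimator give $0<c_0\le\mathfrak c<\infty$. It suffices to find, for each $\epsilon_0>0$, a rule with risk at most $c_0+3\epsilon_0$ on $\mathcal F_1$.

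*Step 1: compactly supported signals.* Fix $c>c_0$. For $f\in\mathcal F_1^c$, the law $P_f$ is equivalent to $P_0$. The set of $\theta\in L^2(P_0)$ with risk at most $c$ at $f$ is convex, and is closed by Fatou's lemma. For $f=0$ it is also bounded, hence weakly compact. By the minimax theorem for finite parameter sets, these sets have the finite intersection property. They therefore have a common element.

After rescaling, we obtain $\beta>1$ and an estimator $\theta_0$ with risk at most $c_0+\epsilon_0$ on $\mathcal F_\beta^c$ at noise level $\beta$.

*Step 2: a bounded window.* Let $f\in\mathcal F_1$. Take auxiliary independent Brownian motions $B',B''$ and put $b=(\beta^2-1)^{1/2}$. The processes $W_1=W+bB'$ and $W_2=W-B'/b$ are independent and have drift $f$. The first has noise level $\beta$.

For integers $|j|\le2N$, put $\Xi_j=\langle\mathbf 1_{[j-1/2,j+1/2]},W_2\rangle$. Since $|\mathrm E\Xi_j-f(j)|\le1/24$, the event

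$$
\Omega=\Big\{\max_j|\Xi_j-f(j)|\le\sqrt N\Big\}
$$

fails with probability exponentially small in $N$, uniformly in $f$.

Every member of $\mathcal F_1$ agrees on $[-2N,2N]$ with a member of $\mathcal F_1^c$. To see this, continue it until it is affine on each side and then apply a sufficiently slow cutoff. We may thus fix a sequence in $\mathcal F_1^c$ whose vectors of values at these integers are dense among those of $\mathcal F_1$. Let $\hat f$ be its first member with $\max_j|\hat f(j)-\Xi_j|\le2\sqrt N$, or zero if there is none.

On $\Omega$ such a member exists, and $|\hat f-f|\le3\sqrt N$ at the integers. Since $|\hat f''-f''|\le2$, both $\hat f-f$ and its derivative are $O(\sqrt N)$ on $[-2N,2N]$.

Let $\chi(u)=\chi_1(u/N)$, where $\chi_1$ is smooth, is supported in $(-2,2)$, and satisfies $0\le\chi_1\le\chi_1(0)=1$. Put $\tilde f=\chi f+(1-\chi)\hat f$. Then $\tilde f(0)=f(0)$ and

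$$
\tilde f''=\chi f''+(1-\chi)\hat f''+2\chi'(f-\hat f)'+\chi''(f-\hat f).
$$

On $\Omega$ this is bounded by $1+O(N^{-1/2})$, so $\tilde f\in\mathcal F_\beta^c$ for large $N$. Given $W_2$, the process

$$
d\widetilde W=\chi\,dW_1+(1-\chi)\hat f\,du+\beta(1-\chi^2)^{1/2}dB''
$$

has drift $\tilde f$ and noise level $\beta$.

Project $\theta_0(\widetilde W)$ onto $[\Xi_0-\sqrt N,\Xi_0+\sqrt N]$. On $\Omega$, this interval contains $f(0)$. Off $\Omega$, the error is at most $\sqrt N+|\Xi_0-f(0)|$. For large $N$, the risk is therefore at most $c_0+2\epsilon_0$ on $\mathcal F_1$.

*Step 3: equivariance.* Let $\ell$ be the line through $(0,\Xi_0)$ and $(1,\Xi_1)$. Subtract the drift $\ell$ from $W_1$ and $W_2$, apply Step 2, and add $\ell(0)$. The risk bound is unchanged, because $\ell$ depends only on $W_2$, $f-\ell\in\mathcal F_1$, and $\Omega$ is unchanged.

Now average over $B'$ and $B''$, which cannot increase the risk. The result is $\langle\mathbf 1_{[-1/2,1/2]},W\rangle+\psi(W)$, where $|\psi|\le\sqrt N$. The function $\psi$ uses only the window $[-2N-1,2N+1]$ and is invariant under adding an affine drift. It is thus a function of the coefficients $\langle\phi_i,W\rangle$, where the $\phi_i$ are the orthonormal Legendre polynomials of degree at least two on this window.

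*Step 4: polynomial approximation.* The likelihood ratio of these coefficients, under $f$ against $0$, has second moment $\exp\{\sum_i\langle\phi_i,f\rangle^2\}$. This is bounded on $\mathcal F_1$, since $|f(u)-f(0)-f'(0)u|\le u^2/2$. Polynomials in a family of jointly Gaussian variables are dense in $L^4$ of the generated $\sigma$-field (Janson, 1997, Chapter 2). By the Cauchy–Schwarz inequality, a polynomial approximates $\psi$ in $L^2(P_f)$ uniformly over $\mathcal F_1$. This gives the required rule. ∎

**Lemma 2.** *Fix $\alpha$ and $M'>M\int|\alpha|$. Let $(W,Z)$ be a bivariate white noise observation with drift $(f,e)$ and noise covariance $\Sigma/m$, where*

$$
\Sigma_{11}=\gamma(t),\qquad \Sigma_{12}=\int_0^ta\,d\gamma,\qquad \Sigma_{22}=\int_0^\tau a^2\,d\gamma+\int_{t_0}^\tau\alpha^2v.
$$

*For every rule $\theta$ and $\epsilon_0>0$, there are $k$ and $\Delta$ for which (3) satisfies*

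$$
\lim_{\varepsilon\downarrow0}\limsup_n\sup_{\mathcal P(M,\varepsilon)}n^{4/5}\mathrm E\{\widehat S-S(t\mid x)\}^2\le S(t)^2\sup_{f\in\mathcal F_L,\ e\in\mathcal F_{M'}}\mathrm E\{\theta(W,Z)-f(0)\}^2+\epsilon_0.
$$

*Proof.* It suffices to work along arbitrary sequences of laws with $n\to\infty$ and $\varepsilon\to0$. Write $P_y$ for the law of $(T,\delta,D)$ given $X=y$, and $Q_l$ for its law in cell $l$. Only finitely many cells enter (3).

*Step 1: bias.* We have $\eta_j(P_y)=\log\int_{A_j}\pi g-\log\int_{A_j}g$, with both functions evaluated at $y$. Let subscripts $1$ and $0$ refer to the probability densities on $A_j$ proportional to $\pi g$ and $g$. With $\ell=\log g$ and primes denoting derivatives in $y$,

$$
\partial_y^2\eta_j(P_y)=\mathrm E_1(\eta''+\ell'')+\mathrm{Var}_1(\eta'+\ell')-\mathrm E_0\ell''-\mathrm{Var}_0\ell'.
$$

The ratio of the two densities is $1+O(1/k)$, and $\eta'$ oscillates by $O(1/k)$ on $A_j$. The expression is thus $\mathrm E_1\eta''+O(1/k)$. For large $k$, the second component of $\Psi(P_y)$ has second derivative bounded by $M'$.

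By the midpoint rule and Assumption 2, the subdensities of $Q_l$ and $P_{x+hl\Delta}$ differ by $O(h^2\Delta^2)$ uniformly on $[0,\tau]$. Hence

$$
\Psi(Q_l)=\Psi(P_{x+hl\Delta})+O(h^2\Delta^2). \tag{A1}
$$

*Step 2: noise.* For $i=0,1$, let

$$
\mathcal M^i(s)=\mathbf 1(T\le s,\delta=i)-\int_0^{s\wedge T}\frac{dH^i}{\bar H},\qquad U^i(s)=\int_0^s\frac{d\mathcal M^i}{\bar H}.
$$

These are the usual counting process martingales. They are martingales under $Q_l$ too, when defined with its subdistributions.

Condition on the number $N$ of observations in a cell. Outside an event of exponentially small probability, the error of each estimated cumulative hazard is the integral of the reciprocal truncated empirical risk fraction against the average of the $\mathcal M^i$. Replace this integrand by $1/\bar H_{Q_l}$. By the martingale isometry and the Dvoretzky–Kiefer–Wolfowitz inequality, the change has second moment $O(N^{-2})$.

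Thus $\widehat\Psi_l$ is asymptotically linear, being a smooth function of finitely many such estimates and empirical frequencies. Its influence function is uniformly bounded and converges uniformly to the one at the reference law. Let $\Sigma_k$ be the covariance of the latter. Cells are conditionally independent, $N/(nh)\to m\Delta$ in probability, and $nh=h^{-4}$. By Lindeberg's theorem, the vectors

$$
h^{-2}\{\widehat\Psi_l-\Psi(Q_l)\} \tag{A2}
$$

converge jointly to independent $N(0,\Sigma_k/(m\Delta))$ vectors.

All moments converge as well. Indeed, truncation and integration by parts bound $|\widehat\Psi_l-\Psi(Q_l)|$ by a constant times the largest uniform error of the empirical subdistributions. The Dvoretzky–Kiefer–Wolfowitz inequality and the binomial tail bound for $N$ then bound every moment of (A2).

*Step 3: covariance.* Direct integration gives $U^0(s)+U^1(s)=1-\mathbf 1(T>s)/\bar H(s)$. The influence function of $\bar G(s)$ is therefore

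$$
-\bar G(s)U^0(s)=\bar G(s)U^1(s)+\frac{\mathbf 1(T>s)}{S(s)}-\bar G(s).
$$

Taking increments, that of $G(A_j)$ is $\int_{A_j}U^1dG+(1-\delta)\mathbf 1(T\in A_j)/S(T)-G(A_j)$. Consequently $\eta_j$ has influence function

$$
\zeta_j=(1-\delta)\mathbf 1(T\in A_j)\Big\{\frac D{H^{11}(A_j)}-\frac1{S(T)G(A_j)}\Big\}+U^1(\tau)-\frac{\int_{A_j}U^1dG}{G(A_j)}.
$$

As $k\to\infty$, Lebesgue differentiation and bounded convergence give, in $L^2$,

$$
\sum_j\alpha_j\zeta_j\to(1-\delta)\,\alpha(T)\frac{D-r(T)}{q\pi(T)g(T)}+\int_0^\tau a\,dU^1,
$$

where the first term is zero for $T\notin[t_0,\tau]$. That term is centred given $(T,\delta)$ and has variance $\int\alpha^2v$. The martingale $U^1$ has variance function $\gamma$. Hence $\Sigma_k\to\Sigma$.

*Step 4: risk.* Let $(f,e)$ be $u\mapsto h^{-2}\Psi(P_{x+hu})$ minus its tangent line at zero. On the bounded window used by the rule, this pair is uniformly bounded and extends to a member of $\mathcal F_L\times\mathcal F_{M'}$.

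Interpolation reproduces affine functions. By (A1) and the moment conditions on a rule, $h^{-2}\{\widehat\Lambda-\Lambda(t\mid x)\}$ therefore equals $\theta$ applied to $(f,e)+O(\Delta^2)$ plus the interpolant of (A2).

For two test functions $\phi,\tilde\phi$, the limiting covariance of the noise terms tends to $(\Sigma_k/m)\int\phi\tilde\phi$ as $\Delta\to0$, by Riemann approximation. The second moment of $\theta$ is a polynomial in the bounded deterministic terms and the noise moments. Choosing $k$ large and then $\Delta$ small makes it asymptotically as close as desired to the Gaussian risk, uniformly in $(f,e)$. The result follows from the bounded fourth moments and

$$
|\widehat S-S(t\mid x)|\le S(t\mid x)|\widehat\Lambda-\Lambda(t\mid x)|+\tfrac12|\widehat\Lambda-\Lambda(t\mid x)|^2.\qquad∎
$$

**Lemma 3.** *Let $p_z$, for $z$ near zero, be densities of an observation, with survival probability $S(t)e^{-z}$ at time $t$. Suppose that the first three $z$-derivatives of $\log(p_z/p_0)$ are uniformly bounded, and that the Fisher information at zero is $i_0>0$. Let $X$ have a fixed density equal to $m$ on $I$. For $f\in\mathcal F_L^c$, let the conditional density given $X=y$ be $p_{z(y)}$, with $z(y)=h^2f\{(y-x)/h\}$.*

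*If a class contains each of these laws for all sufficiently large $n$, the lower limit of $n^{4/5}$ times its minimax risk is at least $\mathfrak cL^{2/5}S(t)^2(mi_0)^{-4/5}$.*

*Proof.* Fix a finite prior with weights $\mu_f$. Let $\mathcal L_{n,f}$ be the likelihood ratio against $f=0$, and put $\sigma^{-2}=mi_0$. Since $nh^5=1$, a Taylor expansion and Lindeberg's theorem give, jointly in $f$,

$$
\log\mathcal L_{n,f}\to\sigma^{-1}\int f\,dB-\frac1{2\sigma^2}\int f^2
$$

in distribution. The cubic remainder is $O_P(nh^7)=o_P(1)$.

Put $b_{n,f}=h^{-2}\{1-e^{-h^2f(0)}\}$, which tends to $f(0)$. The Bayes risk, multiplied by $n^{4/5}/S(t)^2$, equals

$$
\mathrm E_0\min_{b\in\mathbb R}\sum_f\mu_f\mathcal L_{n,f}(b-b_{n,f})^2.
$$

The minimum is a nonnegative continuous function of the positive likelihood ratios and the $b_{n,f}$. By the portmanteau theorem, the lower limit is at least the Gaussian Bayes risk. Now apply Lemma 1(a). ∎

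**Proof of Theorem 1.** Apply Lemmas 1(b) and 2 with $\alpha=0$. This gives the upper bound $R_B$ with estimators that do not use $D$.

*Parts (i) and (ii).* Put $w(s)=\gamma(s\wedge t)/\gamma(t)$. Keep $G$ fixed, keep $\pi$ fixed after $\tau$, and define

$$
\Lambda_z=\Lambda+zw,\qquad \eta_z=\eta-\varepsilon/2+z(1-w).
$$

By (1), the conditional law of $D$ given $(T,\delta)$ does not depend on $z$. The log likelihood ratio is therefore

$$
\delta\log\{1+zw'(T)/\lambda(T)\}-zw(T\wedge\tau). \tag{A3}
$$

It has bounded derivatives near zero. Its score is $\int(w'/\lambda)\,d\mathcal M^1$, with variance $\int\dot w^2d\gamma=1/\gamma(t)$.

With $z=z(y)$ as in Lemma 3, the two curvatures in (2) are at most $L$ and $L\{1-w(t_0)\}=\kappa L$. Assumptions 1–3 hold for large $n$, because $z$ and $z'$ tend to zero uniformly and $L_0$ is large. Lemma 3 proves (ii).

For (i), use the same $\Lambda_z$ with $\eta$ fixed. These laws belong to the class for every $M$, and the log likelihood ratio of $(T,\delta)$ is again (A3).

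*Part (iii).* Here $t_0<t$. Let $\alpha$ be the uniform density on $[t_0,t_1]$. As $t_1\downarrow t_0$, the ratio $\kappa'=\Sigma_{12}/\Sigma_{11}$ tends to $\kappa$. Choose $t_1$ with $M<\kappa'L$, and replace $\alpha$ by $\alpha/\kappa'$. Then $\Sigma_{12}=\Sigma_{11}$, and we may take $M'<L$ in Lemma 2. The Gaussian observations become

$$
dW=f\,du+\sigma\,dB,\qquad dZ=e\,du+\sigma\,dB+\sigma'dB',
$$

where $\sigma^2=\gamma(t)/m$ and $B'$ is independent of $B$. Put $b_0^2=\mathfrak cL^{2/5}\sigma^{8/5}$. We construct a rule with maximum risk below $b_0^2$.

Consider the unobserved process $dZ^\circ=e\,du+\sigma\,dB$. Since $M'<L$, Lemma 1 gives a rule $\theta_1(Z^\circ)$ that estimates $e(0)$ with root mean squared error at most $b_1<b_0$.

For a centred Gaussian vector $V$, the map $\Pi\mapsto\mathrm E\Pi(\cdot+V)$ is the identity plus a degree-lowering map. It is thus invertible on polynomials. This is the unbiased polynomial estimation used by Lepski et al. (1999). It yields a rule $\tilde\theta_1$ with

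$$
\mathrm E\{\tilde\theta_1(Z)\mid B\}=\theta_1(Z^\circ).
$$

Let $K_0$ be the uniform density on a symmetric interval so short that $|\langle K_0,f-e\rangle-(f-e)(0)|\le(b_0-b_1)/2$ on $\mathcal F_L\times\mathcal F_{M'}$. Then

$$
\theta_2=\tilde\theta_1(Z)+\langle K_0,W-Z\rangle
$$

is a rule, because the difference of two kernels annihilates affine functions. The noise in $W-Z$ involves only $B'$, so

$$
\|\mathrm E(\theta_2\mid B)-f(0)\|_2\le b_2:=(b_0+b_1)/2<b_0.
$$

Also, $\mathrm E\,\mathrm{Var}(\theta_2\mid B)\le c_2$ for some finite $c_2$, uniformly in $(f,e)$, since the arguments of its polynomial have bounded means.

For $0<\omega<1$, take a rule $\theta_0(W)$ with root mean squared error at most $b_0+\omega^2$. Conditioning on $B$ shows that the rule $(1-\omega)\theta_0+\omega\theta_2$ has risk at most

$$
\{(1-\omega)(b_0+\omega^2)+\omega b_2\}^2+c_2\omega^2=b_0^2-2\omega b_0(b_0-b_2)+O(\omega^2).
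$$

This is below $b_0^2$ for small $\omega$, and Lemma 2 applies. ∎

**Proof of Theorem 2.** Keep $G$ and $\pi$ fixed, and let $\Lambda_z=\Lambda+zw_*$. Since $0\le w_*\le1$, the laws of Lemma 3 belong to $\mathcal P(0,\varepsilon)$ for large $n$. Put $b(s)=w_*(\tau)-w_*(s)$, so that $r_z=re^{-zb}$. The log likelihood ratio is (A3), with $w=w_*$, plus

$$
(1-\delta)\mathbf 1(t_0\le T<\tau)\Big\{-zDb(T)+(1-D)\log\frac{1-r_z(T)}{1-r(T)}\Big\}.
$$

Since $b(s)=O(\tau-s)=O\{1-r(s)\}$, its first three derivatives are bounded near zero. The additional score is $-b(D-r)/(1-r)$ for censored times in $[t_0,\tau)$. It is centred given $(T,\delta)$ and has variance $\int b^2/v$. The information is thus $\mathcal I(w_*)=1/\rho(t)$, and Lemma 3 proves (i).

For (ii), take the minimizer $\alpha_*$ of (5). If $\alpha_*=0$, then $\rho(t)=\gamma(t)$ and Theorem 1(i) gives the upper bound.

Otherwise, $W-Z$ has drift $f-e\in\mathcal F_{L+M'}$ and noise variance $\mathcal V(\alpha_*)/m=\rho(t)/m$. Estimate $(f-e)(0)$ from $W-Z$ and $e(0)$ from $Z$ by nearly minimax rules, and add them. Lemmas 1 and 2 and Minkowski's inequality give

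$$
\overline R(M)^{1/2}\le S(t)\,\mathfrak c^{1/2}m^{-2/5}\Big\{(L+M')^{1/5}\rho(t)^{2/5}+(M')^{1/5}\Sigma_{22}^{2/5}\Big\}
$$

for every $M'>M\int|\alpha_*|$. The right side tends to $R_*^{1/2}$ as $M'\downarrow0$. Together with (i), this proves (ii). ∎

**Proof of Proposition 2.** We use Jacobi's substitution for a Sturm–Liouville form. Put $b=\pi q$, $\psi=1-b/S$ and $\Gamma(s)=\int_0^s\psi^{-2}d\gamma$. Then $\dot\psi=-b\bar G$, $1/v=bg/\psi$, and

$$
\Gamma=\frac F{(1-b)(S-b)}+\Phi.
$$

For Lipschitz $z$ with $\psi(\tau)z(\tau)=0$, let $w=(1-b)z(0)-\psi z$. Then $w(0)=0$ and $w(\tau)-w=\psi z$. Moreover,

$$
\dot w^2d\gamma=\psi^2\dot z^2d\gamma-b\bar G\,d(\psi z^2).
$$

Integration by parts cancels the second term of (4) and leaves

$$
\mathcal I(w)=\int_0^\tau\Big(\frac{dz}{d\Gamma}\Big)^2d\Gamma+b(1-b)z(0)^2. \tag{A4}
$$

Writing $S=S(t)$ and $F=F(t)$ in the rest of this proof, we also have

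$$
Sw(t)=(S-b)\{z(0)-z(t)\}+bFz(0). \tag{A5}
$$

If $\pi<1$, every Lipschitz $w$ with $w(0)=0$ arises in this way. The only constraint is $z(\tau)=0$, which says that $z(0)$ is the sum of the decrements of $z$ on $[0,t]$ and $[t,\tau]$. With a multiplier $\beta$ for this constraint, the squared dual norm of (A5) is

$$
S^2\rho(t)=\min_\beta\Big[(S-b-\beta)^2\Gamma(t)+\beta^2\{\Gamma(\tau)-\Gamma(t)\}+\frac{(bF+\beta)^2}{b(1-b)}\Big].
$$

The expression in brackets equals

$$
FS+(S-b)^2\Phi(t)-2\beta(S-b)\Phi(t)+\beta^2\Big\{\Phi(\tau)+\frac1{q\pi(1-\pi)}\Big\}.
$$

Minimizing gives (6).

If $\pi=1$ and $t<\tau$, take $z$ affine in $\Gamma$ on $[0,t]$ and constant afterwards. Optimizing in (A4)–(A5) gives $S^2\rho(t)\ge(S-q)^2\Gamma(t)+qF^2/p$, which is the right side of (7). If $t=\tau$, a constant $z$ gives the corresponding bound $pq$.

Conversely, $1/v$ increases with $\pi$, so $\rho(t)$ is nonincreasing in $\pi$. Drop the negative term in (6) and let $\pi\uparrow1$. Dominated convergence gives the reverse inequality. ∎

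**Proof of Theorem 3.** Let $V_B=S^2\gamma$, and let $V_1(t)$ be the right side of (7). Monotonicity of (4) in the mechanism gives $S^2\rho\ge V_1$ for every reference law. Also,

$$
V_B(t)=F(t)S(t)+\int_0^t\Big\{\frac{S(t)}{S(s)}\Big\}^2\frac{G(s)}{\bar G(s)}\,dF(s). \tag{A6}
$$

*Part (i).* Write $G(s)/\bar G(s)=\int_0^sd(1/\bar G)$ and apply Fubini's theorem:

$$
V_B(t)-F(t)S(t)=\int_0^t\{S(c)-S(t)\}\frac{S(t)}{S(c)}\,d(1/\bar G)(c),
$$

$$
V_1(t)-F(t)S(t)=\int_0^t\{S(c)-S(t)\}\frac{S_0(t)}{S_0(c)}\,d(1/\bar G)(c).
$$

Since $S_0(c)\le S(c)$, the second integral is at least $S_0(t)/S(t)$ times the first. Monotonicity of $\bar G$ gives $F(t)S(t)\ge\bar G(t)V_B(t)$. Hence

$$
V_B(t)-V_1(t)\le\Big\{1-\frac{S_0(t)}{S(t)}\Big\}G(t)V_B(t).
$$

This proves (8), because $S-S_0=q(1-S_0)$.

For sharpness at a given value $G(t)=G^*$, take $t_0=0$, $\pi=1$ and $G_j(s)=G^*(1-e^{-js})/(1-e^{-jt})$ on $[0,\tau]$. As $j\to\infty$, (7) and (A6) give, at time $t$,

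$$
V_B\to\frac{FS}{1-G^*},\qquad V_1\to FS+\frac{G^*FS_0}{1-G^*}.
$$

These limits give equality in (8).

*Part (ii).* The lower bound follows from (8). Take $\bar G_j(s)=j^{-1}+(1-j^{-1})e^{-js}$ on $[0,\tau]$. Then $j\bar G_j\ge1$, and $j\bar G_j(s)\to1$ for $s>0$. Thus $\gamma_j(s)/j\to F(s)/S(s)$.

In (5), use $\alpha=cg_j/G_j(\tau)$. The second term is at most $c^2/\{qG_j(\tau)\min\pi\}$, which is bounded in $j$. Dominated convergence gives

$$
\limsup_j\frac{\rho_j(t)}j\le(1-c)^2\frac{F(t)}{S(t)}+c^2\Big\{\frac pq-\frac{F(t)}{S(t)}\Big\}.
$$

At $c=qF(t)/\{pS(t)\}$, the right side equals $F(t)S_0(t)/S(t)^2$. Hence $\rho_j(t)/\gamma_j(t)\to S_0(t)/S(t)$.

*Part (iii).* Integrating (A6) and (7) gives

$$
\int_0^\tau V_B\,dF=\int_0^\tau FS\,dF+\int_0^\tau\frac{S^3-q^3}{3S^2}\,\frac G{\bar G}\,dF,
$$

$$
\int_0^\tau V_1\,dF=\int_0^\tau FS\,dF+\int_0^\tau\frac{S-q}3\,\frac G{\bar G}\,dF.
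$$

The inequality follows from $S^3-q^3\le3S^2(S-q)$.

Along the sequence of part (ii), we have $\rho_j/j\le\gamma_j/j\le1/q$. By dominated convergence,

$$
\frac{\int S^2\gamma_j\,dF}{\int S^2\rho_j\,dF}\to\frac{\int FS\,dF}{\int FS_0\,dF}=\frac{p^2/2-p^3/3}{p^2/6}=3-2p.
$$

Letting $p\downarrow0$ proves sharpness. ∎

**Proof of Proposition 3.** The Nadaraya–Watson estimates of $\bar H$, $H^1$ and $H^{11}$ at $x$ converge pointwise in probability. They are monotone and their limits are continuous, so the convergence is uniform on $[0,\tau]$.

The cumulative hazard estimator of Safari et al. (2021) is the plug-in version of $\int_0^t dH^1/(\bar H+H^{11})$. The denominator is continuous and bounded away from zero, so the estimator converges to this integral. Its largest jump on $[0,t]$ is $O_P\{(nh)^{-1}\}$. The product-limit estimator therefore converges to the exponential of minus the same integral.

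Finally, $dH^1=\bar H\,d\Lambda$, and $H^{11}(s\mid x)>0$ for $s>t_0$. ∎
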